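# On the hardness of self-distillation in sinusoidal networks: can an efficient student obey?

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-distilled student often fails to reproduce its teacher, even on the training set, and often generalizes better. Most analyses trace this to a restraint on the student, such as early stopping, a penalty or a fixed feature map. We prove that bounded computation alone can cause both effects.

Our teachers contain a sinusoidal layer with high-frequency Gaussian initialization and inverse-polynomial round-off. Our inputs have Gaussian nuisance coordinates, and we assume that continuous learning with errors (CLWE) is hard. First, for trained teachers of any depth, we determine the training-set logit error of *every* polynomial-time student with a fitted readout, up to an explicit error term. Take a two-layer teacher with a skip connection whose logits are rich enough relative to the description lengths involved. A student of width $M$ on $n$ examples then misses a $1-M/n$ fraction of the nonlinear part, although it may be able to represent the teacher. Second, for two-layer logit matching with enough samples and well-conditioned features, the student's gain in test cross-entropy equals its KL deviation from the teacher, up to a small error. Third, we give a task on which cross-entropy training yields test accuracy $o(1)$, and distillation to convergence at temperature 4 yields $1-o(1)$.

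Under a separate hypothesis, which we verify for low-degree polynomials, we also prove hardness for randomly initialized ReLU teachers observed with vanishing noise.

## 1 Introduction

In self-distillation, a student is trained on the outputs of a teacher with the same architecture [1, 2]. The objective has an obvious global minimum, the teacher itself. Yet Stanton et al. [3] found that students stay far from it even on the training data, and identified optimization as the obstacle.

Nagarajan et al. [4] showed that these deviations are systematic, and argued that they can be useful. In linear regression, they proved that an early-stopped student exaggerates the spectral bias of gradient descent. They also recorded a limit of this explanation. In their linear model the deviation disappears with enough training, whereas in their networks it survived a doubling of the training time. They left open whether much longer training would remove it or whether the student is trapped [4, App. C.5].

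Could a better optimizer make the student obey? Gradient descent has already found the teacher once, and the student receives more information than the teacher did.

A count suggests that this extra information is the difficulty. The teacher fits $n$ labels, whereas the student must fit $nK$ logits, where $K$ is the number of classes. A ResNet-56 has about $0.85$ million parameters. CIFAR-100 gives it $0.05$ million labels but $5$ million logits. CIFAR-10 gives it only $0.5$ million logits, and there [4] found almost no training-set underfitting, except with a ResNet-20 student ($0.27$ million parameters). The count does not account for all of their experiments. It does suggest that the teacher can face an underconstrained problem while the student faces an overconstrained one, whose solution is planted by the teacher's random seed.

We prove that this happens for networks with a sinusoidal layer, in the setting of §2 and assuming that CLWE is hard.

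(i) **Obedience is intractable (§3).** The distillation loss of every efficient student has an explicit floor, for teachers of any depth with all layers trained. For two-layer teachers with rich logits the floor is sharp, and no efficient way of learning features improves on random ones.

(ii) **Disobedience pays (§4).** In the two-layer case with enough samples, every efficient student with well-conditioned features and a least-squares readout recovers the teacher with its seed noise removed. Its gain in test cross-entropy is, to leading order, its deviation from the teacher.

(iii) **Both effects occur in the usual pipeline (§5).** In an explicit task, a cross-entropy teacher memorizes noisy labels and has vanishing test accuracy. Its student has no penalty and no early stopping. It disagrees with the teacher on exactly the mislabeled training points, and its test accuracy tends to one.

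### 1.1 Why a sinusoidal layer?

In high dimension, random ReLU features behave in several problems like a linear map plus independent noise [5]. A high-frequency sinusoidal layer beside a skip connection makes this description valid against every efficient observer, under a standard cryptographic assumption. In §5.1 we give evidence that the hardness is not special to sinusoids, by proving it for a standard random ReLU network under a less standard hypothesis.

## 2 Background and Notation

The input dimension $d$ is even and tends to infinity. All sizes and weights are polynomially bounded in $d$. *Efficient* means randomized polynomial time, with the usual convention that real arithmetic is carried out to polynomially many bits. *Whp* means with probability $1-o(1)$, and $C$ denotes a constant.

**Data.** The examples $(x_i,y_i)$, $i\le n$, are i.i.d., and $X$ is the matrix with rows $x_i$. An input is $x=(u,g)$ with $u,g\in\mathbb R^{d/2}$. The pair $(u,y)$ has any efficiently sampleable law with $\|u\|\le\sqrt d$ and $y\in[K]$. The nuisance part $g\sim N(0,I)$ is independent of it.

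**Teachers.** The *seed* $W_0\in\mathbb R^{m\times d}$ has i.i.d. $N(0,\omega^2/d)$ entries, where $\omega=d^{\delta}$ for any fixed $\delta\in(0,1/2]$. A *read* at $x$ returns the phases
$$\psi(x)=W_0x+e \bmod 2\pi,\qquad e\sim N(0,\nu^2I_m).$$
The round-off $e$ is fresh at each read, and $\nu$ is any fixed inverse polynomial.

The teacher's logits are $f^{\rm te}(x)=G_\theta(x,\psi(x))$. Here $G$ is any efficiently computable network, periodic in $\psi$, and $\theta$ is a string of $B_0$ bits holding everything that was learned. Let $\Lambda=\Lambda(\theta)$ be an efficiently computable bound on its Lipschitz constant in $\psi$, with $\Lambda$ and $1/\Lambda$ polynomially bounded.

The main example is the *two-layer network*
$$f(x)=Vx+A\phi(x),\qquad \phi(x)=\sqrt2\,\sin(\psi(x)+\Delta x). \tag{1}$$
Its hidden weights are $W_0+\Delta$, where $\Delta$ has $O(\log d)$-bit entries. We assume $m\ge d$ and write $v_k,a_k$ for the rows of $V,A$.

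The teacher may be trained by any *read-based* algorithm, meaning an efficient algorithm that uses the seed only through reads at training inputs. Forward and backward passes need nothing more. This covers SGD and Adam on all layers, with any loss and polynomially many steps.

Averaging over uniform phases defines the teacher's *core* and its *seed variance*:
$$\bar f(x)=\mathbb E_\psi G_\theta(x,\psi),\qquad s(x)=\mathbb E_\psi\|G_\theta(x,\psi)-\bar f(x)\|^2 .$$
For (1), these are $\bar f(x)=Vx$ and $s(x)=\|A\|_F^2$. Let $Z,\bar F\in\mathbb R^{n\times K}$ have rows $f^{\rm te}(x_i)$ and $\bar f(x_i)$.

**Students.** An *efficient student* is any efficient algorithm that receives the data, $Z$, $\theta$ and reads at the training inputs. It returns $f^{\rm st}(x)=Uh(x)$. The feature map $h:\mathbb R^d\to\mathbb R^M$ is one of at most $2^{B_1}$ efficiently computable maps, in a family that may depend on the student's own randomness. The student *has a skip* if $h(x)$ includes $x$.

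A student with architecture (1) has $M=m+d$ and $B_1=O(md\log d)$. It can represent a two-layer teacher to inverse-polynomial accuracy.

Let $H$ have rows $h(x_i)$, and let $P$ be the orthogonal projector onto its column space. The smallest logit error available with these features is
$$D=\min_U\|Z-HU^\top\|_F=\|(I-P)Z\|_F .$$
Logit matching is the high-temperature limit of distillation [1].

**Assumption 2.1 (CLWE).** Let $\mathbf s$ be uniform on the unit sphere of $\mathbb R^\ell$, and let $\beta$ be any inverse polynomial in $\ell$. No efficient algorithm distinguishes, with non-negligible advantage, samples
$$\big(g,\ \sqrt{8\pi\ell}\,\langle \mathbf s,g\rangle+e \bmod 2\pi\big),\qquad g\sim N(0,I_\ell),\quad e\sim N(0,\beta^2),$$
from samples whose second coordinate is uniform and independent of $g$.

Bruna, Regev, Song and Tang [6] proved that such an algorithm would give a quantum polynomial-time algorithm for worst-case GapSVP within polynomial factors. Our constant is their parameter $\gamma=2\sqrt\ell$ after rescaling.

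## 3 Efficient students cannot obey

The teacher's logits are its core plus a fluctuation determined by the seed. This fluctuation has a short description, so the student's class can contain it. Our first result says that efficient students nevertheless fit it only as well as they would fit independent noise. All proofs are in Appendix B.

**Theorem 3.1.** *Under Assumption 2.1, for every read-based teacher and every efficient student, whp*
$$\left|\,D-\Big(\|(I-P)\bar F\|_F^2+\sum_{i=1}^n(1-P_{ii})\,s(x_i)\Big)^{1/2}\right|\le C\Lambda\sqrt{B_0+B_1+d}.$$

The first term under the root is the error of distilling the core. The second is a floor. Since $0\le P_{ii}\le1$ and $\sum_iP_{ii}\le M$, it is at least the sum of the $n-M$ smallest seed variances.

The right-hand side is negligible when the number of bits is small compared with $\sum_i s(x_i)/\Lambda^2$. This ratio measures the number of degrees of freedom in the logits, and can be of order $n\min\{m,K\}$. For two layers the result takes an explicit form.

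**Theorem 3.2.** *Under Assumption 2.1, consider a read-based teacher (1) with $A\ne0$, and an efficient student with a skip and $\operatorname{rank}H=M$. Put*
$$r=\|A\|_F^2/\|A\|_{\rm op}^2,\qquad B=B_1+m(\min\{m,K\}+d)\log d .$$
*Then whp*
$$\left|\frac{D}{\sqrt n\,\|A\|_F}-\sqrt{1-\frac Mn}\right|\le C\sqrt{\frac{B}{nr}} .$$

When $B=o(nr)$, the relative squared error is therefore $1-M/n+o(1)$, however the features were chosen. With unlimited computation, width $m+d$ suffices to match the teacher. In polynomial time, the student needs about one feature per training example. Theorem 5.1 exhibits a trained teacher in this regime.

## 4 Disobedience pays by the amount of the deviation

The part of the teacher that the student cannot copy is also uncorrelated with the test labels. Let $L$ denote test cross-entropy, and let $p^{\rm te},p^{\rm st}$ be the softmax probabilities of the two models.

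**Theorem 4.1.** *Under Assumption 2.1, consider a read-based teacher (1), and put $\sigma=\max_k\|a_k\|$. Let an efficient student of the same architecture choose its hidden weights in any way, and fit its readout to $Z$ by least squares. Let $\lambda>0$ be the least eigenvalue of $H^\top H/n$, and put*
$$\varepsilon=m\sqrt{\frac{d\log d}{\lambda n}} .$$
*Then for every constant $c$, whp $\mathbb E_x\|f^{\rm st}(x)-\bar f(x)\|_\infty\le C\varepsilon\sigma$ and*
$$\Big|L(f^{\rm te})-L(f^{\rm st})-\mathbb E\,{\rm KL}(p^{\rm st}\,\|\,p^{\rm te})\Big|\le C\varepsilon\sigma+d^{-c}.$$

We have $\varepsilon\to0$ when $\lambda$ is bounded below and $n\gg m^2d\log d$. The teacher can still have many more than $n$ parameters if $K$ is large. The theorem assumes nothing about the quality of the teacher. Once the deviation exceeds the error term, the student is strictly better.

**Connection to prior theory.** Charikar et al. [7] and Mulgund and Pabbaraju [8] relate gain to misfit by projecting onto a convex class. If the class contains the teacher, that projection is the teacher and both quantities vanish. In Theorem 4.1 the class does contain the teacher, up to round-off. The running time keeps the student away from it.

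## 5 Reconciling memorization, deviation and generalization

We now analyze both stages of training, with cross-entropy for the teacher and finite-temperature distillation for the student. The exponents below are chosen to keep the proof short.

**Task.** Let $m=d^3$, $K=d^9$, $N=\lceil\log^2d\rceil$ and $n=NK$. Draw class means $\mu_1,\dots,\mu_K$ independently and uniformly from $\{\pm1\}^{d/2}$. An example has a uniform true class $y^\star$ and $u=\mu_{y^\star}$. Its label is $y^\star$ with probability $1/2$, and is otherwise uniform on $[K]$. Test accuracy is measured against $y^\star$.

**Teacher.** Take (1) with $\Delta=0$, and store one read for each training input. Starting from $V=0$ and $A=0$, run $t$ steps of gradient descent on $(V,A)$ for the mean one-hot cross-entropy, with step size $n/m$. The stored reads also produce $Z$.

**Student.** Take (1) with an independent seed. Train its hidden layer by any read-based algorithm, for example gradient descent on the distillation loss
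$$\sum_i{\rm KL}\big({\rm softmax}(Z_i/\tau)\,\big\|\,{\rm softmax}(f^{\rm st}(x_i)/\tau)\big).$$
Then minimize this loss over the readout, using one read per input.

**Theorem 5.1.** *Under Assumption 2.1, fix $\tau\ge4$ and any $1\le t\le d^{3\tau-9}$. The following hold whp.*

*(a) The teacher fits every training label and has test accuracy $o(1)$.*

*(b) The student's minimizer exists. It predicts the true class at every training input and has test accuracy $1-o(1)$.*

*(c) Every efficient student with a skip, $\operatorname{rank}H=M\le n$ and $B_1=O(Md\log d)$ has $D^2=(1-M/n+o(1))\,n\|A\|_F^2$.*

The student thus contradicts the teacher on exactly the mislabeled training points. This is an extreme form of the underfitting of mislabeled data observed in [4]. By (c), a teacher of width $m$ needs an efficient student of width at least $m^3$ to be copied.

### 5.1 Hardness for random ReLU teachers

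This subsection has its own setting. Let $n=d^2$, $m=\lceil d^{7/4}\rceil$, $K=\lceil d^{5/4}\rceil$ and $\nu^2=d^{-1/16}$, and let $X$ be standard Gaussian. Define a background and $m$ hidden units by
$$\mathcal N=XV^\top+\mathbf 1b^\top+\nu E,\qquad \mathcal U_j=m^{-1/2}\,{\rm ReLU}(Xw_j)\,\alpha_j^\top .$$
The entries of $\sqrt d\,V$, $b$, $E$ and $\alpha_j\in\mathbb R^K$ are standard Gaussian, the $w_j$ are uniform unit vectors, and all are independent.

Then $Z=\mathcal N+\sum_j\mathcal U_j$ is the output of a residual ReLU network at initialization, with vanishing noise. The network has $\Theta(d^3)$ parameters, which lies between $n$ and $nK$.

**Hypothesis 5.2.** Every efficient algorithm has advantage $o(1)$ in distinguishing $(X,\mathcal N)$ from $(X,\mathcal N+\sqrt2\,\mathcal U_1)$.

This is a spiked matrix problem with a generative prior [9], at a strength polynomially below the spectral threshold. We do not derive it from a standard assumption, but we prove its low-degree version.

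**Proposition 5.3.** *Let $F(X,Y)$ be a polynomial of degree at most $d^{1/10}$ in $Y$, with coefficients depending arbitrarily on $X$. If $F(X,\mathcal N)$ has variance one, then the means of $F$ under the two laws in Hypothesis 5.2 differ by $o(1)$.*

**Theorem 5.4.** *Assume Hypothesis 5.2. Suppose that an efficient algorithm, given $(X,Z)$, returns an affine map plus a two-layer ReLU network of width $O(m)$ with $O(\log d)$-bit hidden weights. Then whp*
$$\frac1{nK}\sum_i\|f^{\rm st}(x_i)-Z_i\|^2\ge\frac14-\frac1{2\pi}-o(1).$$

An affine map alone attains this value, while the teacher's own weights attain $o(1)$.

The theorem extends to partly trained teachers. Suppose that another network of this form is trained efficiently from $(X,Z)$ and efficiently sampleable labels, and is added to $Z$. Subtracting it from a student gives a fit to $Z$ of width $O(m)$, so the same bound applies.

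## 6 Relation to Existing Work

**Distillation as regularization.** Mobahi et al. [10] and Nagarajan et al. [4] show that self-distillation amplifies a penalty and early stopping, respectively. For ridge regression and spectral shrinkage the gains are now understood in detail [11–13]. Xie et al. [14] show that distillation can speed up optimization in generalized linear models and rank-one approximation. In these settings, matching a representable teacher is computationally easy.

**Students that filter their teachers.** Random-feature students can improve on their teachers [15, 16], and a mismatch between fixed feature spaces reduces variance [17]. Our least-squares calculations are of the same kind. The new point is that no efficient feature learning can remove the mismatch. Allen-Zhu and Li [18] explain self-distillation as implicit ensembling on multi-view data. Averaging over phases is a related effect with a different cause.

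**Hardness of learning networks.** Song, Zadik and Bruna [19] used CLWE to show that a noisy periodic neuron is hard to learn. Their result is the closest to our Lemma B.1, and Li et al. [20] extended the approach to one-hidden-layer ReLU networks. Daniely and Vardi [21] prove hardness for random weights under specially chosen input laws. These results concern test error for untrained targets. Boix-Adserà [22] studies the complexity of distillation with access to the teacher's weights, where self-distillation is trivial.

To our knowledge, a sharp training-set floor for trained teachers and a generalization gain derived from hardness are both new. Our proofs use the classical link between compression and generalization [23], Gaussian cloning [24] and the low-degree method [25].

## 7 Discussion and Future Work

Within our model, the results have two consequences.

1. *A gap between student and teacher need not be a defect of the optimizer.* It can persist under every polynomial-time method.
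2. *Trying as hard as possible to obey can still regularize.* The teacher's seed noise is the part that is hard to copy.

The main open problem is to extend Theorem 5.4 to ReLU teachers with every unit trained. Theorem 3.2 also suggests an experiment. At fixed architecture and sample size, the training-set gap should depend on the effective rank of the teacher's logits.

## Appendix A. Limitations

1. The hardness results are conditional and asymptotic. They prove nothing about the ResNets in [3, 4], and Hypothesis 5.2 is less established than CLWE.
2. The student does not share the teacher's seed and cannot query inputs of its choice. Read-based training excludes data augmentation and weight decay on $W_0$.
3. For deep teachers, Theorem 3.1 is informative only when its error term is small. We verify this only for a two-layer teacher.
4. Theorem 5.1 uses very many classes and a teacher with a frozen hidden layer. It compares the student with that teacher, at any stopping time in the stated range, and not with every method of learning from labels.

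## Appendix B. Proofs

We use two standard facts [26, Ch. 5 and Thm. 4.6.1]. Each inequality holds with probability at least $1-2e^{-z^2}$.

**(F1)** A $\Lambda$-Lipschitz function of independent uniform angles, or of independent standard Gaussians, is within $C\Lambda z$ of its mean.

**(F2)** Let $\Phi\in\mathbb R^{n\times m}$ have i.i.d. centered entries of variance one, bounded by $\sqrt2$. For a fixed projector $P$ of rank $M$,
$$\|P\Phi\|_{\rm op}\le C(\sqrt{M+m}+z).$$
Also $\|\Phi^\top\Phi/n-I\|_{\rm op}\le C(\sqrt m+z)/\sqrt n$, provided that this bound is at most one.

### B.1 Replacing the seed by independent phases

In the *ideal world*, $W_0x$ is replaced by an independent uniform vector of angles for each example. Reads add round-off to that vector as before.

**Lemma B.1.** *Under Assumption 2.1, consider an efficient experiment that draws i.i.d. examples and uses the seed only through reads at their inputs. Its acceptance probabilities in the real and ideal worlds differ negligibly.*

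*Proof.* By a hybrid argument it suffices to replace one row $w=(w_u,w_g)$ of $W_0$. The reduction simulates the other rows itself.

Take $\ell=\lfloor\omega^2/101\rfloor$ and $R=\sqrt{8\pi\ell}\le\omega/2$. Then $d$ is polynomially bounded in $\ell$. If the experiment makes at most $T$ reads, take an inverse polynomial $\beta\le\nu/\sqrt T$.

Draw $w_u$, a Haar rotation $O$ of $\mathbb R^{d/2}$, and a number $\rho$ distributed as $\|w_g\|$. We have $\rho\ge R$ except with exponentially small probability. Given a challenge sample $(g',z)$, draw $(u,y)$ and $g''\sim N(0,I_{d/2-\ell})$, and set
$$g=O(g',g''),\qquad z'=z+\sqrt{\rho^2-R^2}\,g''_1+\langle w_u,u\rangle \bmod 2\pi .$$

In the CLWE case, $z'=\langle w,x\rangle+e$ with $w_g=O(R\mathbf s,\sqrt{\rho^2-R^2},0,\dots,0)$. This vector has the correct Gaussian law. It is independent of the inputs, whose conditional law given $(O,\rho,\mathbf s)$ is fixed. In the other case, $z'$ is uniform and independent.

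Answer the reads at this example by adding to $z'$ the successive coordinates of a centered Gaussian vector with covariance $\nu^2I_T-\beta^2\mathbf 1\mathbf 1^\top\succeq0$. In the CLWE case the total errors are i.i.d. $N(0,\nu^2)$, which gives the real world. In the uniform case we may write $z'$ as a uniform angle plus an independent $N(0,\beta^2)$ variable, so the same calculation gives the ideal world. ∎

Consequently, an efficiently checkable event that holds whp in the ideal world also holds whp in the real world.

### B.2 Proofs of Theorems 3.1 and 3.2

Work in the ideal world, and condition on the data and on the student's own randomness. The reads that produce $Z$ are i.i.d. uniform.

First fix $\theta$ and $h$. Then $D=\|(I-P)Z\|_F$ is a $\Lambda$-Lipschitz function of these reads. The rows of $Z-\bar F$ are independent and centered, so
$$\mathbb ED^2=\|(I-P)\bar F\|_F^2+\sum_i(1-P_{ii})s(x_i).$$
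By (F1), $0\le(\mathbb ED^2)^{1/2}-\mathbb ED\le(\operatorname{Var}D)^{1/2}\le C\Lambda$.

Apply (F1) with $z^2=B_0+B_1+d$, and take a union bound over all $(\theta,h)$. The inequality of Theorem 3.1 then holds simultaneously for all pairs, including the one that the algorithms choose.

By sampling uniform phases, an experiment can estimate the left-hand side of that inequality to within $\Lambda$, whp and in polynomial time. Lemma B.1 therefore transfers the inequality to the real world, with a larger $C$. This proves Theorem 3.1.

For Theorem 3.2, let $\Phi$ have rows $\phi(x_i)$. The skip gives $D=\|(I-P)\Phi A^\top\|_F$, which depends on $A$ only through $A^\top A$. We may thus assume that $A$ has $\min\{m,K\}$ rows and, by homogeneity, that $\|A\|_{\rm op}=1$.

Round its entries to multiples of $1/(nm^2)$. This changes both $D$ and $\sqrt{n-M}\|A\|_F$ by $O(1)$. There are $2^{O(B)}$ choices of the rounded matrix, of $\Delta$ and of $h$. For each, $\mathbb ED^2=(n-M)\|A\|_F^2$ and the Lipschitz constant is $O(1)$. The same union bound gives
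$$\big|D-\sqrt{n-M}\,\|A\|_F\big|\le C\sqrt B.$$
Divide by $\sqrt n\|A\|_F=\sqrt{nr}$ and apply Lemma B.1. ∎

### B.3 Proof of Theorem 4.1

In the ideal world, fix $\Delta$ and the student's hidden weights. Then $\Phi$ satisfies the hypotheses of (F2) and is independent of $P$. A union bound over the $2^{O(md\log d)}$ choices gives whp
$$\|P\Phi\|_{\rm op}\le C\sqrt{md\log d}.$$
This event is efficiently checkable, so it holds whp in the real world.

Because of the skip, $f^{\rm st}_k-\bar f_k=\langle c_k,h\rangle$, where $Hc_k=P\Phi a_k$. Hence $\|c_k\|\le C\sigma\sqrt{md\log d/(\lambda n)}$ for every $k$. Since $\mathbb E\|h(x)\|\le2\sqrt m$, the first claim follows.

Let $e_y$ be the one-hot vector of $y$. Expanding the softmax gives the identity
$$\log p^{\rm st}_y-\log p^{\rm te}_y={\rm KL}(p^{\rm st}\|p^{\rm te})+\langle p^{\rm st}-e_y,\ \bar f-f^{\rm st}\rangle+\langle p^{\rm st}-e_y,\ A\phi(x)\rangle .$$
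The second term on the right is at most $2\|\bar f-f^{\rm st}\|_\infty$ in absolute value.

In the ideal world the third term has mean zero given the trained models, because the phases of a fresh input are uniform and independent of everything else. The term is polynomially bounded, so polynomially many fresh examples estimate its mean to within $d^{-c}/2$ whp in either world. By Lemma B.1, its mean in the real world is whp at most $d^{-c}$ in absolute value. Taking expectations finishes the proof. ∎

### B.4 Proof of Theorem 5.1

Here $\tilde O$ hides powers of $\log d$, and $|\cdot|_\infty$ is the largest absolute entry. Let $\Phi$ and $\Phi'$ be the sinusoidal feature matrices of the teacher and student. Let $\phi_i$ be the rows of $\Phi$, and let $Q$ be an orthonormal basis for the column space of $X$.

**Step 0: typical events.** Apply Lemma B.1 to both seeds. The following events hold whp in the ideal world. They are efficiently checkable, so they also hold whp in the real world.

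- **(E1)** Each class is the label of at most $2N$ examples, the true class of at most $2N$, and both for at least $N/4$. For $k\ne k'$, at most two examples have true class $k$ and label $k'$.
- **(E2)** We have $X^\top X\succeq nI/2$ and $\|x_i\|^2\le2d$. For $i\ne l$, $\langle x_i,x_l\rangle=\frac d2\mathbb 1\{y_i^\star=y_l^\star\}+O(\sqrt{d\log d})$.
- **(E3)** For all $i,l$, $\langle\phi_i,\phi_l\rangle=m\mathbb 1\{i=l\}+O(\sqrt{m\log d})$.
- **(E4)** The Gram matrix of $[Q,\Phi/\sqrt n,\Phi'/\sqrt n]$ is within $\epsilon_0=C\sqrt{md\log d/n}=\tilde O(d^{-5/2})$ of the identity in operator norm.
- **(E5)** We have $\|\Phi'^\top\xi_k\|\le\epsilon_0\sqrt n\|\xi_k\|$ for the $K$ vectors $\xi_k$ of Step 4, which depend only on the data and the teacher.

Events (E1)–(E3) follow from Chernoff and Bernstein bounds and covariance concentration. The last part of (E1) fails with probability at most $K^2(N/K)^3$. Events (E4) and (E5) follow from (F2) and a union bound over the student's hidden weights.

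Call an input *typical* if it is a training input, or a test input satisfying the norm and inner-product bounds in (E2) against all training inputs. A test input is typical whp.

**Step 1: the teacher's trajectory.** We can write $(V,A)=m^{-1}\sum_i\beta_i(x_i,\phi_i)^\top$, where each step adds $e_{y_i}-p_i$ to $\beta_i\in\mathbb R^K$ and $p_i$ is the current softmax output. Put $b_i=\beta_{iy_i}$ and $b=\min_ib_i$. We claim that after step $j$, for $1\le j\le t$,
$$\tfrac12\le b\le b_i\le3b,\qquad e^{b_i}\le3Kj,\qquad 0\le-\beta_{ik}\le3b_i/K\quad(k\ne y_i). \tag{2}$$

This holds for $j=1$, where $\beta_i=e_{y_i}-\mathbf 1/K$. Suppose it holds after step $j$. Then $b=O(\log d)$ and $\sum_i|\beta_{ik}|\le15bN$. By (E2) and (E3), the current logits satisfy
$$Z_{ik}=b_i\mathbb 1\{k=y_i\}+\tilde O(d^{-3/2}). \tag{3}$$
So $p_{ik}=(1+o(1))/(e^{b_i}+K-1)$ uniformly over $i$ and $k\ne y_i$.

The next increment of $b_i$ is therefore at most one, and equals $(1+o(1))q(b_i)$ for the decreasing function $q(z)=(K-1)/(e^z+K-1)$. We check each part of (2).

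- The increment of $-\beta_{ik}$ is at most $3/K$ times that of $b_i$.
- The increment of $e^{b_i}$ is at most $(2+o(1))e^{b_i}q(b_i)\le3K$.
- If $b_i\ge b_l$, the increment of $b_i$ is at most three times that of $b_l$. If $b_i<b_l$, the new $b_i$ is at most $b_l+1\le3b_l$.

This proves (2). By (3), the teacher fits every label.

**Step 2: the core is accurate.** For a typical input $x$ of class $y^\star$, (E2) gives
$$m\bar f_k(x)=\frac d2\sum_{l:\,y_l^\star=y^\star}\beta_{lk}+O(bd).$$
By (E1), the sum lies between $(1/4-o(1))bN$ and $6bN$ when $k=y^\star$, and is $O(b)$ otherwise. Put $\gamma=bNd/m$, so that $d^{-2}\le\gamma=\tilde O(d^{-2})$. Then
$$\gamma/9\le\bar f_{y^\star}(x)\le C\gamma,\qquad \max_{k\ne y^\star}|\bar f_k(x)|=o(\gamma). \tag{4}$$

**Step 3: seed noise overwhelms the core.** Since $\|\Phi\|_{\rm op}\le2\sqrt n$, the vector $a_k$ differs from $m^{-1}\sum_{i:y_i=k}b_i\phi_i$ by at most $18bN/m$ in norm. Put $\sigma_0=b\sqrt{N/m}$. By (2) and (E3), uniformly over $k\ne k'$,
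$$\|a_k\|\asymp\sigma_0,\qquad\langle a_k,a_{k'}\rangle=o(\sigma_0^2),\qquad|a_k|_\infty\le CbN/m=o(\sigma_0).$$
Moreover $\gamma=o(\sigma_0)$.

In the ideal world, consider a typical test input, its true class and $J$ other classes, with $J$ fixed. By the Lindeberg theorem, their logits divided by $\sigma_0$ are asymptotically independent centered Gaussians, with variances bounded above and below. The expected test accuracy is therefore at most
$$\Pr\big(C|g_0|\ge\max_{1\le j\le J}g_j\big)+o(1)$$
for i.i.d. standard Gaussians $g_j$. This probability tends to zero as $J\to\infty$. Lemma B.1 and Markov's inequality give (a).

Next, the matrix $\beta$ has absolute row sums at most $6b$ and absolute column sums at most $15bN$. Thus $\|\beta\|_{\rm op}^2\le Cb^2N$ and $\|A\|_{\rm op}^2\le Cb^2Nn/m^2$. Since $\|A\|_F^2\asymp K\sigma_0^2$, we obtain $nr\ge Km/C=d^{12}/C$. In (c) we have $B=\tilde O(d^{10})$, so Theorem 3.2 gives (c).

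**Step 4: the student recovers the core.** Define $S(F)=\tau(K\,{\rm softmax}(F/\tau)-1)$, row by row. The distillation loss is convex in the readout. A logit matrix $F$ with columns in the range of $H=[X,\Phi']$ is optimal exactly when
$$PS(F)=PS(Z).$$
As $H$ has full column rank, any two minimizers differ by adding the same function to all logits. It suffices to construct one.

The rows of $Z$ sum to zero, and $e^{b_i/\tau}\le(3Kt)^{1/\tau}\le Cd^3$. By (3), $K^{-1}\sum_ke^{Z_{ik}/\tau}=1+\tilde O(d^{-3})$. It follows that
$$\xi_k:=S(Z)_{\cdot k}-Xv_k=\Phi a_k+\zeta_k+\zeta_k',$$
where $|\zeta_k|_\infty=\tilde O(d^{-3})$, and $\zeta'_k$ has at most $2N$ nonzero entries, each $O(d^3)$. Use (E4) and $\|Q^\top\zeta_k'\|\le\sqrt{2/n}\,\|X^\top\zeta_k'\|$ to get
$$\|\xi_k\|/\sqrt n=\tilde O(d^{-3/2}),\qquad\|Q^\top\xi_k\|/\sqrt n=\tilde O(d^{-3}). \tag{5}$$

For any $\xi\in\mathbb R^n$, write its least-squares fit as $P\xi=Xv+\Phi'a$. By (E2) and (E4),
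$$\|v\|\le C\frac{\|Q^\top\xi\|+\epsilon_0\|\xi\|}{\sqrt n},\qquad\|a\|\le\frac{\|\Phi'^\top\xi\|}{n}+C\epsilon_0\frac{\|\xi\|}{\sqrt n}.$$
At a typical input, the fitted function has absolute value at most $\sqrt{2d}\|v\|+\sqrt{2m}\|a\|$. This has two consequences.

- The fit of any $\xi$ is at most $C\sqrt m\,|\xi|_\infty$ in absolute value at typical inputs.
- By (5) and (E5), the fit of $S(Z)_{\cdot k}$ equals $\bar f_k+\tilde O(d^{-5/2})$ at typical inputs. In particular, $|PS(Z)|_\infty\le C\gamma$.

Let $\mathcal C$ be the compact convex set of matrices $F$ with zero row sums and $|F-PS(Z)|_\infty\le\gamma$. On $\mathcal C$, the remainder $R(F)=S(F)-F$ has zero row sums, and $|R(F)|_\infty\le C\gamma^2$ by Taylor's theorem. Its fit is therefore at most $C\sqrt m\gamma^2=\tilde O(d^{-5/2})=o(\gamma)$.

So the continuous map $F\mapsto PS(Z)-PR(F)$ sends $\mathcal C$ to itself. By Brouwer's theorem it has a fixed point, which lies in the range of $H$ and satisfies $PS(F)=PS(Z)$.

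This minimizer is the least-squares fit of $S(Z)-R(F)$. Hence $\|f^{\rm st}(x)-\bar f(x)\|_\infty=o(\gamma)$ at every typical input, and (4) gives (b). ∎

### B.5 Proof of Proposition 5.3

Write ${\rm ReLU}(z)=1/\sqrt{2\pi}+z/2+\varphi(z)$. The function $\varphi$ has no Hermite component of degree zero or one, and its Gaussian second moment is $\kappa=\frac14-\frac1{2\pi}$. Put $\varphi_j=\varphi(Xw_j)\in\mathbb R^n$.

Given $w_1$ and $w_2$, the inner product $\langle\varphi_1,\varphi_2\rangle$ is a sum of $n$ i.i.d. subexponential terms. Each has mean at most $\kappa\langle w_1,w_2\rangle^2$ in absolute value. Since $n=d^2$, for every $k\ge1$,
$$\|\langle\varphi_1,\varphi_2\rangle\|_{L^k}\le C(nk/d+\sqrt{nk}+k)\le Ckd. \tag{6}$$

Given $X$, the observation is a linear function of the standard Gaussian array $(E,\sqrt d\,V^\top,b)$. Planting $\sqrt2\,\mathcal U_j$ shifts this array by
$$\Theta_j=m^{-1/2}\big(\sqrt2\,\varphi_j\alpha_j^\top/\nu,\ \ \sqrt{d/2}\,w_j\alpha_j^\top,\ \ \alpha_j/\sqrt\pi\big).$$

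For a standard Gaussian array with a random shift, the degree-$k$ component of the likelihood ratio has squared norm $\mathbb E\langle\Theta_1,\Theta_2\rangle^k/k!$, where $\Theta_1,\Theta_2$ are independent shifts [25]. Apply this conditionally on $X$ and use Cauchy–Schwarz. The squared difference of means is at most
$$\sum_{1\le k\le d^{1/10}}\mathbb E\langle\Theta_1,\Theta_2\rangle^k/k!.$$
For $k\le K$, (6) gives
$$\|\langle\Theta_1,\Theta_2\rangle\|_{L^k}\le\frac{C\sqrt{kK}}m\Big(\frac{kd}{\nu^2}+\sqrt{kd}+1\Big)\le Ck^{3/2}d^{-1/16}.$$
The sum is therefore at most $\sum_{1\le k\le d^{1/10}}(C\sqrt k\,d^{-1/16})^k=o(1)$. ∎

### B.6 Proof of Theorem 5.4

Let $\Phi$ have columns $\varphi_j$, and let $A$ have columns $\alpha_j$. Let $P_0$ project onto the span of $\mathbf 1$ and the columns of $X$. Let $P$ project onto this span together with the student's hidden features.

**Step 1: the student cannot capture a single unit.** We claim that $\|P\varphi_1\|^2/n\to0$ in probability. Suppose instead that it exceeds a constant $\eta>0$ with probability at least $\eta$, for infinitely many $d$.

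Given a challenge $(X,Y)$, draw a fresh background $\mathcal N'$ and put $Y_\pm=(Y\pm\mathcal N')/\sqrt2$. Given $X$, these have independent backgrounds of the original law. In the planted case, each also contains $\mathcal U_1$.

Add $m-1$ fresh units to $Y_+$, and run the student on the result. Put $P'=P-P_0$, of rank $M'=O(m)$. Accept if
$$\|P'Y_-\|_{\rm op}^2/\nu^2\ge M'+d^{3/2}\log d .$$

The projector $P'$ annihilates the affine part of $Y_-$, and is independent of its noise matrix $E_-$. In the null case the statistic is $\|P'E_-\|_{\rm op}^2$. This is whp at most $(\sqrt{M'}+2\sqrt K)^2=M'+O(d^{3/2})$, so the test rejects whp.

In the planted case the student's input has exactly the law of $(X,Z)$. Since $\varphi$ is orthogonal to affine functions, $\mathbb E\|[\mathbf 1,X]^\top\varphi_1\|^2=O(nd)$. The squared singular values of $[\mathbf 1,X]$ are whp at least $n/2$, so $\|P_0\varphi_1\|^2=o(n)$ whp. Hence, with probability at least $\eta-o(1)$,
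$$\chi:=\frac{\|\alpha_1\|^2\|P'\varphi_1\|^2}{m\nu^2}=\Omega(d^{25/16}).$$

The statistic is at least $\|P'Y_-\alpha_1\|^2/(\nu\|\alpha_1\|)^2$. Conditionally on everything except $E_-$, this is a noncentral chi-squared variable with mean $M'+\chi$ and variance $2M'+4\chi$. The test therefore accepts with probability at least $\eta-o(1)$, contradicting Hypothesis 5.2.

The variables $\|\varphi_1\|^2/n$ have bounded second moments, so the claim also holds in expectation. The units are exchangeable, and thus
$$\mathbb E\|P\Phi\|_F^2=o(nm). \tag{7}$$

**Step 2: the student cannot capture their mixture.** Let $\Pi$ project onto the right singular vectors of $\Phi$ whose squared singular values are at most $n\log d$. By (6), $\mathbb E\|\Phi^\top\Phi\|_F^2\le Cmn^2$. Therefore
$$\mathbb E\|\Phi(I-\Pi)A^\top\|_F^2\le\frac{K\,\mathbb E\|\Phi^\top\Phi\|_F^2}{n\log d}=o(nmK).$$

Condition on $X$ and the $w_j$, and fix the student's hidden weights. The map $A\mapsto\|P\Phi\Pi A^\top\|_F$ is $\sqrt{n\log d}$-Lipschitz, and its mean is at most $\sqrt K\|P\Phi\|_F$. By (F1) and a union bound over the $2^{O(md\log d)}$ choices of hidden weights, whp
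$$\|P\Phi\Pi A^\top\|_F\le\sqrt K\|P\Phi\|_F+C\sqrt{nmd}\,\log d .$$
Since $d\log^2d=o(K)$, these bounds and (7) give $\|P\Phi A^\top\|_F^2=o(nmK)$ whp.

**Step 3: conclusion.** Chebyshev's inequality, applied first over the rows of $X$ and then over the rows of $A$, gives $\|\Phi A^\top\|_F^2=(\kappa+o(1))nmK$ whp. The student's error in Frobenius norm is at least
$$\|(I-P)Z\|_F\ge\frac{\|\Phi A^\top\|_F-\|P\Phi A^\top\|_F}{\sqrt m}-\nu\|E\|_F=(\sqrt\kappa-o(1))\sqrt{nK}.$$
Squaring proves the theorem. ∎
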